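# A convex merit function and a polynomial undamped Newton method for monotone affine semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima gave a merit function for the semidefinite complementarity problem (SDCP) with good properties concerning stationary points, level sets and error bounds. It is not convex, even for monotone affine problems. We construct a continuously differentiable merit function that has these properties under the same assumptions and is convex for every monotone affine problem. Our main result is that the classical Newton iteration, applied with unit steps to a fixed power of this function, has a polynomial iteration bound. For every solvable monotone affine SDCP of order $n$ and every starting point, it reduces the residual to $\epsilon$ within $O(n\log(R/\epsilon))$ iterations in exact arithmetic. Here $R$ bounds the starting point, one solution and their images. The method does not use $R$ and does not require strict feasibility. We also prove that, for $n\ge2$, no data-independent, continuously differentiable merit function that is convex for all monotone affine problems can have quadratic growth on all strongly monotone ones.

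**Key Words:** Semidefinite complementarity problem, convex merit function, error bound, bounded level sets, Newton's method, iteration complexity.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$ and the associated norm $\|\cdot\|$. We write $x\succeq0$ and $x\succ0$ for positive semidefiniteness and positive definiteness. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem asks for $x\in\mathcal S$ with

$$[\mathrm{SDCP}]\qquad x\succeq0,\quad F(x)\succeq0,\quad \langle x,F(x)\rangle=0 .$$

Its diagonal case is the nonlinear complementarity problem (NCP). Its monotone affine case, in the slightly more general form of [10], contains primal-dual pairs of semidefinite programs (SDP).

A merit function is a nonnegative function on $\mathcal S$ whose zeros are the solutions. It allows one to apply a standard method of unconstrained minimization from an arbitrary point. Tseng [16] carried the principal merit functions for the NCP over to the SDCP. Yamashita and Fukushima [17] then added a term in $\langle x,F(x)\rangle$ to the squared Fischer-Burmeister function and obtained three properties.

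- **(P1)** If $F$ is differentiable and monotone, all stationary points are solutions, and a descent direction can be computed without the Jacobian of $F$.
- **(P2)** If in addition the problem is strictly feasible, all level sets are bounded.
- **(P3)** If $F$ is strongly monotone, there is a global error bound, with no Lipschitz assumption on $F$.

Two things are missing from this theory. The first is convexity. Luo and Tseng [11] found merit functions for the NCP that are convex for monotone affine problems. As reported in [17], Qi and Chen [15] showed that this fails for the natural matrix version. The implicit Lagrangian for the NCP is convex when $F$ is affine and strongly monotone and its parameter is chosen from the data [13]. A sum of squared constraint violations is convex, but it lacks (P1).

The second is a complexity bound comparable with those of interior-point methods. The bounds we know within the reformulation approach concern smoothing methods, which follow a path by updating a parameter. Those in [2, 6] depend polynomially on a condition number or on $1/\epsilon$. Recently Dai, Diao, Liu and Zhang [3] obtained an $O(\sqrt n\log(1/\epsilon))$ bound for a two-phase path-following smoothing method for symmetric cone programs. We know of no polynomial bound for the original proposal, namely the minimization of one fixed merit function by a standard method.

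This paper supplies both. Put $m:=2n+1$ and define the block diagonal matrix of order $m$

$$Z(x):=\mathrm{diag}\big[\,x,\ F(x),\ -\langle x,F(x)\rangle\,\big].$$

The SDCP is equivalent to $Z(x)\succeq0$, and we measure its violation by the residual

$$\rho(x):=\max\{0,\ -\lambda_{\min}(x),\ -\lambda_{\min}(F(x)),\ \langle x,F(x)\rangle\}.$$

Our merit function is

$$f(x):=\Psi(Z(x)),\qquad 
\Psi(z):=\inf\left\{\frac{t^3}{\det(z+tI)^{1/m}}\ :\ t>0,\ z+tI\succ0\right\}. \tag{1}$$

We show that $f$ has (P1)–(P3) and is convex when $F$ is affine and monotone. The main result, Theorem 5.1, concerns the power $f^p$ with $p=500m$, which is again a convex merit function. Suppose that $F$ is affine and monotone and that a solution $x^*$ exists. Then, from any $x^0$ that is not a solution, the iteration

$$x^{k+1}=x^k-\big[\nabla^2 f^p(x^k)\big]^{-1}\nabla f^p(x^k)$$

is well defined and satisfies

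$$f^p(x^{k+1})\le\tfrac12 f^p(x^k),\qquad \rho(x^k)\le 30R^2e^{-k/(6p)}, \tag{2}$$

where $R:=\max\{1,\|x^0\|,\|F(x^0)\|,\|x^*\|,\|F(x^*)\|\}$. The iteration has no line search, no parameter to update and no initial phase. The solution set may be unbounded, and no constraint qualification, nondegeneracy or strict complementarity is assumed.

The construction borrows from interior-point theory. The quotient in (1) is a multiplicative form of Karmarkar's potential [9] for minimizing $t$ subject to $z+tI\succeq0$. For linear programs, Iri and Imai [8] proved that such quotients are convex on the interior of the feasible set and minimized them by Newton's method with a line search. Iri [7] proved that method polynomial. Shifted barriers are studied in [5], and we use the self-concordance estimates of Nesterov and Nemirovskii [12].

We add two ingredients. Eliminating $t$ turns the potential into a merit function on the whole space. The second ingredient is the proof of the residual bound in (2). A decreasing potential does not give this bound when the level sets are unbounded, because the determinant may grow while $t$ does not decrease. We exclude this behavior by a discrete version of the classical fact [1] that the gradient keeps its direction along the continuous Newton flow.

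The order $n$ in our bound is that of infeasible interior-point methods such as [14], whose analysis requires a starting point that is large compared with a solution. We do not improve on the order $\sqrt n$ attained by path following [3, 10] and by self-dual embedding [18].

Section 2 collects the facts we need about $\Psi$ and about barriers. Section 3 proves (P1) and convexity. Section 4 proves (P2) and (P3), and shows that convexity excludes quadratic growth. Section 5 analyzes Newton's method, and Section 6 contains final remarks.

## 2. Basic properties

For a symmetric matrix $z$ of order $m$, let $r(z):=\max\{0,-\lambda_{\min}(z)\}$. Thus $\rho(x)=r(Z(x))$.

**Lemma 2.1**

**(a)** *If $r(z)>0$, the infimum in (1) is attained at exactly one point $t(z)$. This is the unique $t>r(z)$ satisfying*

$$t\,\mathrm{tr}\big[(z+tI)^{-1}\big]=3m. \tag{3}$$

*The functions $t(\cdot)$ and $\Psi$ are real analytic near $z$, and*

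$$\nabla\Psi(z)=-\frac{\Psi(z)}{m}\,(z+t(z)I)^{-1}. \tag{4}$$

**(b)** *If $r(z)>0$, then $r(z)<t(z)\le\frac32r(z)$ and $0<\Psi(z)\le3t(z)^2$. If $z\succeq0$, then $\Psi(z)=0$ and (3) has no positive solution.*

**(c)** *$\Psi$ is convex and continuously differentiable, and $z'\succeq z$ implies $\Psi(z')\le\Psi(z)$.*

**Proof.** Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $z$.

(a) In the variable $s=1/t\in(0,1/r(z))$, the logarithm of the quotient in (1) is

$$-2\log s-\frac1m\sum_{i=1}^m\log(1+s\lambda_i).$$

This function has a positive second derivative and tends to $+\infty$ at both ends of the interval. It therefore has a unique critical point, which is a nondegenerate minimizer. Differentiation with respect to $t$ gives (3). The implicit function theorem gives analyticity, and (4) follows because the derivative with respect to $t$ vanishes.

(b) By (3), the positive numbers $t/(\lambda_i+t)$ have arithmetic mean $3$. The largest of them is $t/(t-r(z))$, so $t\le\frac32r(z)$. Their geometric mean is $\Psi(z)/t^2$, so $\Psi(z)\le3t^2$. If $z\succeq0$, these numbers are at most $1$ for every $t>0$. Then (3) fails, and the quotient in (1) is at most $t^2$.

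(c) The function $t^3/s$ is convex for $t,s>0$ and decreasing in $s$. The function $\det(\cdot)^{1/m}$ is concave and increasing on the positive definite matrices. Hence the quotient in (1) is jointly convex in $(z,t)$ and nonincreasing in $z$, and its infimum over $t$ is convex and nonincreasing. By (b), $0\le\Psi\le\frac{27}4r^2$. Since $r$ is Lipschitz continuous, $\Psi$ is differentiable, with gradient zero, wherever $r=0$. Elsewhere it is differentiable by (a). A differentiable convex function is continuously differentiable. □

We write $t(x)$ for $t(Z(x))$, and set $t(x):=0$ when $x$ is a solution. Evaluating $f$ amounts to solving the scalar equation (3).

The next lemma states the standard estimates for self-concordant functions in the case we need.

**Lemma 2.2** [12] *Let $B(\xi):=-\log\det A(\xi)-\log q(\xi)$, where $A$ is an affine symmetric-matrix-valued mapping and $q$ is a concave polynomial of degree at most two. Let $\xi$ belong to $\Omega:=\{A\succ0,\ q>0\}$, and put $\|\zeta\|_\xi:=(\nabla^2B(\xi)[\zeta,\zeta])^{1/2}$. If $\ell:=\|\zeta\|_\xi<1$, then $\xi+\zeta\in\Omega$,*

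$$B(\xi+\zeta)\le B(\xi)+\langle\nabla B(\xi),\zeta\rangle+\frac{\ell^2}{2(1-\ell)}, \tag{5}$$

*and, for every $\zeta'$,*

$$\big|\langle\nabla B(\xi+\zeta)-\nabla B(\xi),\zeta'\rangle-\nabla^2B(\xi)[\zeta,\zeta']\big|\le\frac{\ell^2}{1-\ell}\,\|\zeta'\|_\xi. \tag{6}$$

Both inequalities are obtained by integrating, over $s\in[0,1]$, the bound of [12, Theorem 2.1.1],

$$(1-s\ell)^2\nabla^2B(\xi)\preceq\nabla^2B(\xi+s\zeta)\preceq(1-s\ell)^{-2}\nabla^2B(\xi).$$

**Definition 2.1.** The mapping $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y\in\mathcal S$. It is *strongly monotone* with modulus $\mu>0$ if this inner product is always at least $\mu\|x-y\|^2$. The SDCP is *strictly feasible* if $F(\hat x)\succ0$ for some $\hat x\succ0$.

We denote the derivative of $F$ by $F'(x)$ and its adjoint by $F'(x)^*$.

## 3. Equivalent convex minimization

We first show that minimizing $f$ is equivalent to solving the SDCP. We also show that $f$ is convex under the matrix form of the conditions of Luo and Tseng [11].

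**Theorem 3.1** *The function $f$ is nonnegative, and its zeros are exactly the solutions of the SDCP. It is convex if $\langle x,F(x)\rangle$ is convex in $x$ and $F$ is concave with respect to $\succeq$. In particular, $f$ is convex whenever $F$ is affine and monotone.*

**Proof.** Two positive semidefinite matrices have a nonnegative inner product. Hence $Z(x)\succeq0$ holds exactly at the solutions, and the first assertion follows from Lemma 2.1 (b). Under the stated conditions, $Z$ is concave with respect to $\succeq$. Since $\Psi$ is convex and nonincreasing, $\Psi\circ Z$ is convex. □

For a general monotone $F$, the function $f$ need not be convex, but (P1) still holds. If $x$ is not a solution, let $t=t(x)$ and put

$$\alpha:=\frac1{t-\langle x,F(x)\rangle},\qquad u:=\alpha F(x)-(x+tI)^{-1},\qquad v:=\alpha x-(F(x)+tI)^{-1}.$$

Define $d(x):=-f(x)v/m$, and set $d(x):=0$ at solutions. This direction does not involve $F'(x)$.

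**Theorem 3.2** *If $F$ is (continuously) differentiable, then so is $f$, and $d$ is continuous. If $x$ is not a solution and $F'(x)$ is positive semidefinite, then $\langle\nabla f(x),d(x)\rangle<0$. Consequently, for a differentiable monotone $F$, every stationary point of $f$ solves the SDCP.*

**Proof.** By Lemma 2.1 (c), the function $\Phi(a,b):=\Psi(\mathrm{diag}[a,b,-\langle a,b\rangle])$ is continuously differentiable. We have $f(x)=\Phi(x,F(x))$, and (4) gives $d(x)=-\nabla_b\Phi(x,F(x))$. This proves the first sentence.

At a point that is not a solution, (4) gives

$$\nabla f(x)=\frac{f(x)}m\big(u+F'(x)^*v\big).$$

Let $W:=Z(x)+tI$. By (3), $\langle W^{-1},Z(x)\rangle=m-3m=-2m$. Therefore

$$
\begin{aligned}
\langle u,v\rangle&=-\alpha\langle W^{-1},Z(x)\rangle+\langle(x+tI)^{-1},(F(x)+tI)^{-1}\rangle\\
&=2m\alpha+\langle(x+tI)^{-1},(F(x)+tI)^{-1}\rangle>0 .
\end{aligned}
$$

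It follows that

$$\langle\nabla f(x),d(x)\rangle=-\frac{f(x)^2}{m^2}\big(\langle u,v\rangle+\langle v,F'(x)v\rangle\big)<0.\qquad\square$$

## 4. Bounded level sets and error bounds

The next two proofs start from the monotonicity inequalities used in [17, Section 4].

**Theorem 4.1** *Let $F$ be monotone, and let $\hat x\succ0$ satisfy $\hat y:=F(\hat x)\succ0$. Put*

$$C:=\frac{2\max\{\langle\hat x,\hat y\rangle,\ 1+\mathrm{tr}[\hat x+\hat y]\}}{\min\{1,\lambda_{\min}(\hat x),\lambda_{\min}(\hat y)\}}.$$

*Then every level set of $f$ is bounded, and*

$$\rho(x)\le\max\{(Cf(x))^{1/3},(Cf(x))^{1/2}\}\quad\text{for all }x\in\mathcal S. \tag{7}$$

*If $F$ is also differentiable, the SDCP has a solution.*

**Proof.** Let $t=t(x)$ and $W=Z(x)+tI\succeq0$. The inequality $\langle x-\hat x,F(x)-\hat y\rangle\ge0$ can be written as

$$\langle W,\mathrm{diag}[\hat y,\hat x,1]\rangle\le\langle\hat x,\hat y\rangle+t\,(1+\mathrm{tr}[\hat x+\hat y]).$$

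Hence $\mathrm{tr}[W]\le C\max\{1,t\}$, and

$$t^3=f(x)\det(W)^{1/m}\le Cf(x)\max\{1,t\}.$$

Thus $t$ is at most the right-hand side of (7), and so is $\rho(x)\le t$. On a level set, $t$ and $\mathrm{tr}[W]$ are therefore bounded, and hence $x$ is bounded. If $F$ is differentiable, $f$ attains its minimum, and a minimizer is a solution by Theorem 3.2. □

**Theorem 4.2** *Let $F$ be continuous and strongly monotone, and let $x^*$ be the solution of the SDCP. Then the level sets of $f$ are bounded, and there is $c>0$ such that*

$$c\,\|x-x^*\|^2\le f(x)^{1/3}+f(x)^{1/2}\quad\text{for all }x\in\mathcal S.$$

**Proof.** A complementarity problem over a closed convex cone with a continuous strongly monotone mapping has a unique solution [4, Theorem 2.3.3]. Let $\tilde x$ be the solution for the mapping $x\mapsto F(x+I)-I$. Then $\hat x=\tilde x+I$ is strictly feasible for $F$, so Theorem 4.1 applies. If $\mu$ is the modulus of $F$, then

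$$\mu\|x-x^*\|^2\le\langle x,F(x)\rangle-\langle x,F(x^*)\rangle-\langle x^*,F(x)\rangle\le\big(1+\mathrm{tr}[x^*+F(x^*)]\big)\rho(x).$$

The assertion now follows from (7). □

The convergence proof of the derivative-free method in [17, Theorem 5.1] uses only a continuously differentiable merit function with bounded level sets and a continuous direction of strict descent. By Theorems 3.2, 4.1 and 4.2, it applies to our $f$ and $d$ under the same hypotheses.

The estimate of Theorem 4.2 is weaker than quadratic growth, which means $f(x)\ge c\|x-x^*\|^2$ near $x^*$. The next theorem shows that quadratic growth has to be given up in exchange for convexity.

**Theorem 4.3** *Let $n\ge2$. Let $\Phi:\mathcal S\times\mathcal S\to[0,\infty)$ be continuously differentiable, with $\Phi(a,b)=0$ whenever $a,b\succeq0$ and $\langle a,b\rangle=0$. Suppose that $\Phi(x,F(x))$ is convex in $x$ for every monotone affine $F$. Then, for the strongly monotone mapping $F(x)=x+\mathrm{diag}[-1,1,\dots,1]$ and its solution $x^*=\mathrm{diag}[1,0,\dots,0]$,*

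$$\liminf_{x\to x^*}\frac{\Phi(x,F(x))}{\|x-x^*\|^2}=0 .$$

**Proof.** Let $J$ have ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. For small $s$, put $a:=x^*+sJ$ and $b:=F(a)$. Then

$$\langle a,b\rangle=2s^2,\qquad a+s^2I\succeq0,\qquad b+s^2I\succeq0 .$$

Let $c:=2s^2a/\|a\|^2$, so that $\langle a,c-b\rangle=0$. The linear mapping

$$Lh:=\frac{\langle a,h\rangle(c-b)-\langle c-b,h\rangle a}{\|a\|^2}$$

is skew-symmetric and satisfies $La=c-b$. Thus $x\mapsto b+L(x-a)$ is affine and monotone. Convexity for this mapping, on the segment from $0$ to $2a$, gives

$$\Phi(a,b)\le\tfrac12\Phi(2a,c)+\tfrac12\Phi(0,2b-c).$$

The two arguments on the right are within $O(s^2)$ of $(2a+2s^2I,0)$ and $(0,2b+2s^2I)$, respectively. At the latter points $\Phi$ attains its minimum value $0$, so $\nabla\Phi$ vanishes there. Since $\nabla\Phi$ is uniformly continuous on bounded sets, $\Phi(a,b)=o(s^2)$. Finally, $\|a-x^*\|^2=2s^2$. □

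The solution in Theorem 4.3 is unique and strictly complementary. Even there, such a merit function cannot have a positive definite Hessian. The usual local theory of Newton's method is therefore unavailable, and the analysis below does not use it.

## 5. Newton's method

In order to include SDP, we treat a slightly more general problem. Let $\mathcal E$ be a Euclidean space, and let $G,F:\mathcal E\to\mathcal S$ be affine mappings with linear parts $G'$ and $F'$. Throughout this section we assume

$$Q(h):=\langle G'h,F'h\rangle\ge0\quad\text{and}\quad(G'h,F'h)\neq(0,0)\qquad\text{for all }h\ne0. \tag{A}$$

We put

$$Z(x):=\mathrm{diag}[G(x),F(x),-\langle G(x),F(x)\rangle],$$

call $x$ a solution if $Z(x)\succeq0$, and define $f$, $\rho$ and $t(x)$ from $Z$ as before.

The monotone affine SDCP is the case $G(x)=x$. Diagonal values of $G$ and $F$ give the monotone linear complementarity problem. For a primal-dual pair of SDPs, let $(G,F)$ parametrize the pairs of primal matrices and dual slack matrices that satisfy the linear equations. Then $Q=0$, and the solutions are the optimal pairs with zero duality gap.

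With $E:=\mathrm{diag}[0,\dots,0,1]$, we have

$$Z(x+h)=Z(x)+Z'(x)h-Q(h)E. \tag{8}$$

In particular, $Z$ is concave and $f$ is convex. For $t>0$ and $Z(x)+tI\succ0$, define

$$B(x,t):=-\log\det(Z(x)+tI),\qquad P(x,t):=3m\log t+B(x,t).$$

Off the solution set, put $\phi(x):=m\log f(x)=\min_tP(x,t)$.

In the next three lemmas, $x$ is a fixed point that is not a solution, and

$$t:=t(x),\qquad \xi:=(x,t),\qquad W:=Z(x)+tI,\qquad g:=\nabla\phi(x).$$

By (3), $\nabla P(\xi)=(g,0)$ and $\nabla B(\xi)=(g,-3m/t)$. For $\zeta=(h,\tau)$, let

$$V:=W^{-1/2}\big(Z'(x)h+\tau I\big)W^{-1/2}.$$

Differentiating $B$ and $P$ gives

$$-\mathrm{tr}[V]=\langle g,h\rangle-\frac{3m\tau}t,\qquad
\|\zeta\|_x^2:=\nabla^2B(\xi)[\zeta,\zeta]=\|V\|^2+\frac{2Q(h)}{W_{mm}}, \tag{9}$$

$$\nabla^2P(\xi)[\zeta,\zeta]=\|\zeta\|_x^2-3m(\tau/t)^2. \tag{10}$$

If $\|\zeta\|_x=0$, then $G'h=F'h=-\tau I$ and $0=Q(h)=n\tau^2$, so $\zeta=0$ by (A). Thus $\|\cdot\|_x$ is a norm. We abbreviate $|h|_x:=\|(h,0)\|_x$.

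**Lemma 5.1**

**(a)** *Every $\zeta=(h,\tau)$ satisfies*

$$\frac{3m|\tau|}t\le|\langle g,h\rangle|+\sqrt m\,\|\zeta\|_x,\qquad
3m\Big(\frac\tau t\Big)^2\le\frac{\langle g,h\rangle^2}m+\frac12\|\zeta\|_x^2 .$$

**(b)** *The number $N:=\|(0,t)\|_x$ satisfies $3\sqrt m\le N\le3m$.*

**(c)** *Suppose that $Z(y)+t'I\succeq0$, and put $T:=\langle g,x-y\rangle+3mt'/t-2m$. Then*

$$T=\langle W^{-1},\,Z(y)+t'I+Q(y-x)E\rangle\ge0,\qquad \|(y-x,\,t'-t)\|_x\le T+\sqrt m .$$

**Proof.** The first inequality in (a) follows from (9) and $|\mathrm{tr}[V]|\le\sqrt m\|V\|$. Squaring it and using $(X+Y)^2\le3X^2+\frac32Y^2$ gives the second. For (b), note that $N=\|tW^{-1}\|$ and that the positive definite matrix $tW^{-1}$ has trace $3m$.

For (c), take $\zeta=(h,\tau)=(y-x,t'-t)$ and $U:=I+V$. By (8),

$$U=W^{-1/2}\big(Z(y)+t'I+Q(h)E\big)W^{-1/2}\succeq\frac{Q(h)}{W_{mm}}E\succeq0 .$$

By (9), $\mathrm{tr}[U]=T$. This proves the formula for $T$, and shows that $\|U\|\le T$ and $Q(h)/W_{mm}\le T$. Consequently

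$$\|\zeta\|_x^2=\|U\|^2-2T+m+\frac{2Q(h)}{W_{mm}}\le T^2+m.\qquad\square$$

Taking $t'=t$ in (c) gives

$$|y-x|_x\le\langle g,x-y\rangle+m+\sqrt m\qquad\text{whenever }\rho(y)\le t(x). \tag{11}$$

Taking $t'=0$ and a solution $y=x^*$ gives

$$D:=\langle g,x-x^*\rangle\ge2m,\qquad \|(x^*-x,-t)\|_x\le D. \tag{12}$$

Now fix $p\ge1$ and put $\kappa:=p/m$, so that $f^p=e^{\kappa\phi}$. Let $H$ be the symmetric operator defined by

$$H[\zeta,\zeta]:=\nabla^2P(\xi)[\zeta,\zeta]+\kappa\langle g,h\rangle^2\qquad\text{for }\zeta=(h,\tau).$$

**Lemma 5.2**

**(a)** *Both $H$ and $\nabla^2f^p(x)$ are positive definite. The Newton step for $f^p$ at $x$ is the component $h$ of $\eta=(h,\tau):=-H^{-1}(g,0)$.*

**(b)** *Suppose that a solution exists and that $\kappa\ge500$. Put*

$$a:=-\langle g,h\rangle,\qquad\beta:=1-\kappa a,\qquad\delta:=\|\eta\|_x,\qquad\omega:=\delta^2+\frac{a^2}m .$$

*Then $\nabla^2P(\xi)\eta=-\beta\,(g,0)$, and*

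$$\frac1{\kappa+1}\le a\le\frac1{\kappa-1},\qquad \omega\le3a^2,\qquad 249\,\omega-\frac{1.51}p\le\beta\le a. \tag{13}$$

**Proof.** (a) By (10) and Lemma 5.1 (a), every $\zeta=(h,\tau)$ satisfies

$$\nabla^2P(\xi)[\zeta,\zeta]+\frac1m\langle g,h\rangle^2\ge\frac12\|\zeta\|_x^2. \tag{14}$$

Since $\kappa\ge1/m$, the operator $H$ is positive definite. The Hessian of $\phi=\min_tP$ is the Schur complement obtained from $\nabla^2P(\xi)$ by eliminating the variable $t$. Hence the corresponding Schur complement of $H$ is

$$\nabla^2\phi(x)+\kappa\,g\otimes g=\frac{\nabla^2f^p(x)}{\kappa f^p(x)} .$$

Since $g=\nabla f^p(x)/(\kappa f^p(x))$, the assertions follow.

(b) The identity for $\nabla^2P(\xi)\eta$ restates $H\eta=-(g,0)$. We also have $H[\eta,\eta]=a$. Let $\zeta=(x^*-x,-t)$ for a solution $x^*$. By the Cauchy-Schwarz inequality, (10) and (12),

$$D^2=H[\eta,\zeta]^2\le a\,H[\zeta,\zeta]\le a(1+\kappa)D^2 .$$

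Thus $a\ge1/(\kappa+1)$, which is equivalent to $\beta\le a$. Applying (14) to $\eta$ gives

$$\frac{\delta^2}2\le\beta a+\frac{a^2}m. \tag{15}$$

In particular $\beta+a/m\ge0$, whence $a\le1/(\kappa-1)$. Since $\beta\le a$ and $m\ge3$, (15) also gives $\omega\le(2+3/m)a^2\le3a^2$. Finally, (15) can be written as

$$\beta\ge\frac{\omega}{2a}-\frac{3a}{2m}.$$

Here $1/(2a)\ge249$ and $3a/(2m)\le1.5/(m(\kappa-1))\le1.51/p$. □

The next lemma shows that a full Newton step reduces $f^p$ by a constant factor. It also shows that, up to an error of order $\omega$, the step merely rescales the gradient of $\phi$.

**Lemma 5.3** *Under the assumptions of Lemma 5.2 (b), the point $x^+:=x+h$ is not a solution, and*

$$f^p(x^+)\le e^{-0.99}f^p(x),\qquad |h|_x\le0.01\sqrt m, \tag{16}$$

$$\big|\langle\nabla\phi(x^+)-(1-\beta)g,\ v\rangle\big|\le5\omega\,|v|_x\quad\text{for all }v\in\mathcal E. \tag{17}$$

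**Proof.** By (13), $a\le1/499$ and $\delta\le\sqrt\omega\le0.0035$.

We first locate $t(x^+)$. Let $\nu:=(0,t)/N$, so that $\|\nu\|_x=1$. For $|\theta|\le3\omega$, put $\zeta_\theta:=\eta+\theta\nu$, and write $\zeta_\theta=(h,s_\theta t)$. Then $\ell:=\|\zeta_\theta\|_x\le\delta+3\omega\le1.02\sqrt\omega$. Together with Lemma 5.1 (a), this gives

$$\frac{\ell^2}{1-\ell}\le1.1\,\omega,\qquad 3ms_\theta^2\le\frac{a^2}m+\frac{\ell^2}2\le1.6\,\omega,\qquad|s_\theta|\le0.01. \tag{18}$$

By Lemma 2.2, $\xi+\zeta_\theta$ lies in the domain of $P$.

We have $\langle\nabla P(\xi),\nu\rangle=0$, and $\nabla^2P(\xi)[\eta,\nu]=0$ by Lemma 5.2 (b). Apply (6) to $B$, and apply the identity $1/(1+s)=1-s+s^2/(1+s)$ to the derivative of $3m\log t$. Since $N\ge3\sqrt3$, we obtain

$$\big|\langle\nabla P(\xi+\zeta_\theta),\nu\rangle-\theta\,\nabla^2P(\xi)[\nu,\nu]\big|
\le\frac{\ell^2}{1-\ell}+\frac{3ms_\theta^2}{(1+s_\theta)N}\le1.5\,\omega .$$

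Moreover, $\nabla^2P(\xi)[\nu,\nu]=1-3m/N^2\ge2/3$. Hence $\langle\nabla P(\xi+\zeta_\theta),\nu\rangle$ is negative at $\theta=-3\omega$ and positive at $\theta=3\omega$, and it vanishes at some $\theta$ in between. For this $\theta$, the number $(1+s_\theta)t$ solves (3) with $z=Z(x^+)$. By Lemma 2.1, $x^+$ is not a solution and $\xi+\zeta_\theta=(x^+,t(x^+))$.

It follows that $\langle\nabla\phi(x^+),v\rangle=\langle\nabla B(\xi+\zeta_\theta),(v,0)\rangle$. Furthermore,

$$\nabla^2B(\xi)[\eta,(v,0)]=\nabla^2P(\xi)[\eta,(v,0)]=-\beta\langle g,v\rangle .$$

By (6) and (18), the left-hand side of (17) is therefore at most $(|\theta|+1.1\omega)|v|_x\le5\omega|v|_x$.

Next, (5) and the concavity of the logarithm give

$$\phi(x^+)\le P(\xi+\eta)\le\phi(x)-a+\delta^2\le\phi(x)-a(1-3a).$$

Since $\kappa a(1-3a)\ge\frac{500}{501}\cdot\frac{496}{499}>0.99$, the first inequality in (16) follows. Finally, Lemma 5.1 (a) and (b) give

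$$|h|_x\le\delta+\frac{N|\tau|}t\le\delta+a+\sqrt m\,\delta\le0.01\sqrt m.\qquad\square$$

The method is the following.

**Algorithm 5.1**

**(S0)** Fix $p\ge500m$ and $\epsilon\ge0$. Take any $x^0\in\mathcal E$, and let $k:=0$.

**(S1)** Stop if $\rho(x^k)\le\epsilon$.

**(S2)** Let $x^{k+1}:=x^k-[\nabla^2f^p(x^k)]^{-1}\nabla f^p(x^k)$. Increase $k$ by one and return to (S1).

**Theorem 5.1** *Assume (A) and that a solution $x^*$ exists. Let $x^0$ be any point that is not a solution, and put*

$$R:=\max\{1,\ \|G(x^0)\|,\ \|F(x^0)\|,\ \|G(x^*)\|,\ \|F(x^*)\|\}.$$

*Then Algorithm 5.1 is well defined, and its iterates satisfy*

$$f^p(x^{k+1})\le\tfrac12f^p(x^k),\qquad\rho(x^k)\le30R^2e^{-k/(6p)} .$$

*In particular, for $p=500(2n+1)$ and $0<\epsilon\le1$, it stops after at most $\lceil3000(2n+1)\log(30R^2/\epsilon)\rceil$ iterations.*

**Proof.** Lemmas 5.2 and 5.3 show that the iteration is well defined and give the decrease of $f^p$. It remains to bound the residual.

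We attach the index $k$ to the quantities $t,W,g,a,\beta,\omega$ at $x^k$, and write

$$f_k:=f(x^k),\qquad|\cdot|_k:=|\cdot|_{x^k},\qquad D_k:=\langle g_k,x^k-x^*\rangle,\qquad\Delta_k:=\det(W_k)^{1/m}=\frac{t_k^3}{f_k}.$$

By (12), $D_k\ge2m$. Fix an index $K$. Since $f_K$ is known to be small, an upper bound on $\Delta_K$ will give one on $t_K$.

*Step 1: the accumulated error is small.* By (11) and (16), both $|x^k-x^*|_k$ and $|x^{k+1}-x^*|_k$ are at most

$$D_k+m+1.01\sqrt m\le2D_k .$$

Apply (17) with $v=x^{k+1}-x^*$. Since $1-\beta_k>0$,

$$D_{k+1}\le(1-\beta_k)(D_k-a_k)+10\omega_kD_k\le(1-\beta_k+10\omega_k)D_k. \tag{19}$$

By (13), it follows that $\log(D_{k+1}/D_k)\le1.51/p-239\,\omega_k$. Summing and using $D_K\ge2m$, we get

$$239\sum_{k<K}\omega_k\le\frac{1.51K}p+\log\frac{D_0}{2m}.$$

Since $D_0\ge2m$, this implies

$$1\le\Gamma:=\exp\Big(21\sum_{k<K}\omega_k\Big)\le\Big(\frac{D_0}{2m}\Big)^{1/2}e^{0.14K/p}. \tag{20}$$

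*Step 2: an inequality for $g_K$ is carried back to $g_0$.* Put

$$\bar t:=\min_{0\le k\le K}t_k,\qquad\gamma:=\frac{\bar t}{t_K}\in(0,1],\qquad y:=x^*+\gamma(x^K-x^*).$$

The concavity of $Z$ gives $Z(y)\succeq-\gamma t_KI=-\bar tI$. Hence (11) applies to $y$ at each of the points $x^0,\dots,x^K$.

Let $w_k:=\langle g_k,x^*-y\rangle$. Since $w_K=-\gamma D_K<0$, there is a smallest index $j\le K$ with $w_j<4D_j$. For $k<j$, we have $w_k\ge4D_k$ and $\langle g_k,x^k-y\rangle=D_k+w_k$. So (11) gives

$$|x^*-y|_k\le|x^*-x^k|_k+|y-x^k|_k\le2D_k+(D_k+w_k+2m)\le w_k+4D_k\le2w_k .$$

Applying (17) with $v=x^*-y$, we obtain $w_{k+1}\ge(1-\beta_k-10\omega_k)w_k$. The factor here is at least $0.99$ by (13). Together with (19), this yields

$$\frac{w_k}{D_k}\le\frac{1-\beta_k+10\omega_k}{1-\beta_k-10\omega_k}\cdot\frac{w_{k+1}}{D_{k+1}}\le e^{21\omega_k}\,\frac{w_{k+1}}{D_{k+1}}\qquad(k<j).$$

Chaining these inequalities gives $w_0\le4\Gamma D_0$, which also holds if $j=0$. By the definition of $y$, this means

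$$\langle g_0,x^*-x^K\rangle\le\frac{4\Gamma D_0}\gamma. \tag{21}$$

*Step 3: the determinant is controlled.* Apply Lemma 5.1 (c) at $x^0$ to the pair $(x^K,t_K)$. Using (21), $t_K/t_0\le1/\gamma$ and $3m\le\frac32D_0$, we get

$$\langle W_0^{-1},W_K\rangle\le D_0+\langle g_0,x^*-x^K\rangle+\frac{3mt_K}{t_0}\le\frac{7\Gamma D_0}\gamma .$$

The arithmetic-geometric mean inequality for the eigenvalues of $W_0^{-1/2}W_KW_0^{-1/2}$ now gives

$$\frac{t_K^3}{f_K}=\Delta_K\le\frac{7\Gamma D_0\Delta_0}{m}\cdot\frac{t_K}{\bar t}.$$

By Lemma 2.1 (b), $3t_k^2\ge f_k\ge f_K$ for all $k\le K$. Thus $\bar t\ge(f_K/3)^{1/2}$, and

$$t_K^2\le7\sqrt3\;\Gamma\,\frac{D_0}m\,\Delta_0\,f_K^{1/2}.$$

By (16), $f_K^{1/2}\le(t_0^3/\Delta_0)^{1/2}e^{-0.495K/p}$. Inserting this and (20), we obtain

$$t_K^2\le7\sqrt{\tfrac32}\,\Big(\frac{D_0t_0}m\Big)^{3/2}\Delta_0^{1/2}\,e^{-K/(3p)}. \tag{22}$$

*Step 4: the initial quantities.* The eigenvalues of $Z(x^0)$ have absolute value at most $R^2$. By Lemma 2.1 (b), $t_0\le\frac32R^2$, and hence $\Delta_0\le\frac52R^2$. The matrix

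$$Z(x^*)+Q(x^*-x^0)E=\mathrm{diag}[G(x^*),F(x^*),Q(x^*-x^0)]$$

has eigenvalues at most $4R^2$. Lemma 5.1 (c) with $t'=0$, together with (3), therefore gives $D_0-2m\le12mR^2/t_0$. Thus $D_0t_0/m\le15R^2$.

Since $7\sqrt{3/2}\cdot15^{3/2}\cdot\sqrt{5/2}<900$, inequality (22) yields

$$\rho(x^K)<t_K\le30R^2e^{-K/(6p)}.\qquad\square$$

The large exponent $p$ keeps the Newton steps short, and Steps 1 and 2 depend on this. Under the strict feasibility assumed in [17], long steps can be taken on $f$ itself.

**Corollary 5.1** *Let $F:\mathcal S\to\mathcal S$ be affine and monotone, and let the SDCP be strictly feasible. From any starting point, Newton's method for $f$ with exact line search satisfies*

$$f(x^{k+1})\le e^{-1/(12m)}f(x^k)$$

*as long as $x^k$ is not a solution. The iterates are bounded, and their accumulation points are solutions. For $0<\epsilon\le1$, we have $\rho(x^k)\le\epsilon$ whenever $k\ge12m\log(Cf(x^0)/\epsilon^3)$, where $C$ is the constant of Theorem 4.1.*

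**Proof.** A solution exists by Theorem 4.1. The level sets are bounded by the same theorem, so the line search is well defined. By Lemma 5.2 (a) and the Sherman-Morrison formula, the Newton directions for $f$ and for $f^{500m}$ are positive multiples of one another.

Take $\eta$ and $a$ from Lemma 5.2 (b) with $\kappa=500$, and put $\zeta:=\eta/(8a)$. Since $\delta\le2a$ by (13), we have $\|\zeta\|_x\le1/4$. By Lemma 5.1 (a), the last component of $\xi+\zeta$ is positive. Then (5) and the concavity of the logarithm give

$$P(\xi+\zeta)\le P(\xi)-\frac18+\frac1{24}=P(\xi)-\frac1{12}.$$

This proves the decrease of $f$. The remaining assertions follow from Theorem 4.1. □

## 6. Concluding remarks

The function (1) has the properties (P1)–(P3) for nonlinear problems, and it is convex for monotone affine ones. On every solvable monotone affine problem, the undamped Newton iteration for a fixed power of it reduces the residual at a rate that depends only on $n$. This includes monotone linear complementarity problems, and SDPs that have an optimal primal-dual pair with zero duality gap.

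Theorem 5.1 also gives information when solvability is not known. By Lemma 5.2 (a), the iteration is defined at every point that is not a solution. Let $R\ge\max\{1,\|G(x^0)\|,\|F(x^0)\|\}$. If some iterate violates the residual bound with this $R$, then there is no solution with $\|G(x^*)\|\le R$ and $\|F(x^*)\|\le R$.

Our bounds count iterations in exact arithmetic. Each iteration solves the scalar equation (3) and one linear system. The constants have not been optimized, and we make no claim about practical performance. When the solution set is unbounded, we have proved convergence of the residuals but not of the iterates. It remains open whether the iterates converge in that case, whether a similar bound holds for a useful class of nonlinear monotone mappings, and whether Newton's method on some fixed merit function attains the order $\sqrt n$.
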